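\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\dy}{\mathbb D}

\title{Minimax Rates and Minimal Sub-sampling for\\ Nystr\"om Regularization of $\tau$-Mixing Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the learning rates and the sub-sampling size of Nystr\"om regularization with sequential sub-sampling for $\tau$-mixing time series. Let $r$ and $s$ be the regularity and capacity exponents. For geometric mixing, we reduce the number of selected columns from about $n^{(1+s)/(2r+s)}$ to at most $n^{1/(2r+s)}$, and we find when the logarithmic loss in the rate is unavoidable. For algebraic mixing, we obtain faster rates, with two phase transitions. For Lipschitz feature maps, lower bounds show that the exponents of the rate and of the sub-sampling size are optimal at every algebraic decay. The main tool is a dimension-dependent bound for conditional expectations of Hilbert-valued functions of a $\tau$-mixing sequence.
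\end{abstract}

\section{Introduction}

Kernel ridge regression (KRR) can forecast a time series without a parametric model, but its cubic cost rules it out for long records. Nystr\"om regularization keeps $m$ of the $n$ columns of the kernel matrix and costs $\mathcal O(nm^2)$. Sun, Dai, Wang and Lin \cite{SDWL} proposed to keep consecutive columns and analyzed this scheme for $\tau$-mixing data. With regularity $r\in[1/2,1]$ and capacity $s\in(0,1]$, their results are
\begin{align}
\text{error}&\lesssim n_*^{-\frac r{2r+s}}\quad\text{if } \frac{m}{(\log m)^{1/\gamma_0}}\ge n_*^{\frac{1+s}{2r+s}},
&n_*&=\frac n{(\log n)^{1/\gamma_0}},\label{old1}\\
\text{error}&\lesssim n^{-r/\alpha_0}\quad\text{if } m\ge n^{(1+s+1/\gamma_1)/\alpha_0},
&\alpha_0&=2r+s+\frac{2r+1}{2\gamma_1},\label{old2}
\end{align}
for mixing coefficients of order $e^{-(b_0j)^{\gamma_0}}$ and $j^{-\gamma_1}$, respectively. The rates are those of Blanchard and Zadorozhnyi \cite{BZ} for full KRR. To our knowledge they are still the best available for this class of processes.

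Two problems remain. First, both rates are slower than the i.i.d.\ rate $n^{-r/(2r+s)}$, and it is not clear whether the data or the analysis is responsible. Second, at $r=1/2$ both conditions on $m$ ask for the whole sample. Our contributions are as follows.

$\bullet$ {\it Learning rates:} For Lipschitz feature maps and $\gamma_1>\frac12+\frac1d$, we replace the numerator $2r+1$ in $\alpha_0$ by $(1-s-2s/d)_+$, and we also improve \eqref{old2} for all smaller $\gamma_1$. For smooth Sobolev kernels and a design density bounded below, the i.i.d.\ rate holds with no logarithm under geometric mixing and whenever $\gamma_1>\frac12+\frac1d$.

$\bullet$ {\it Sub-sampling:} For geometric mixing and for $\gamma_1>1$, any $m\ge1/\lambda$ consecutive columns suffice, where $\lambda$ is the regularization parameter. This is smaller by a logarithm than the standard condition for i.i.d.\ data \cite{RCR}.

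$\bullet$ {\it Optimality:} We prove minimax lower bounds that depend on the mixing rate, and a lower bound on $m$. In particular, the logarithm in \eqref{old1} is necessary when $s$ is below an explicit threshold, and it disappears otherwise.

Section 2 describes the data and the algorithm. Section 3 states the results, including the cases in which our bounds do not match. Section 4 discusses related work, and Section 5 contains the proofs.

\section{Time Series Forecasting via Nystr\"om Regularization}

This section fixes the dependence condition and the estimator.

\subsection{$\tau$-mixing sequences}

Let $\mathcal X=[-M,M]^d$, and let $D=\{z_t\}_{t=1}^n$ with $z_t=(x_t,y_t)\in\mathcal X\times[-M,M]$. We write $|\cdot|$ for the maximum norm. Put $\mathcal M_t=\sigma(z_1,\dots,z_t)$, with $\mathcal M_0$ trivial, and let $E_t$ and $P_t$ denote expectation and probability given $\mathcal M_t$. The sequence is $\tau$-mixing with coefficients at most $\tau_j$ if
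\[
\|E_tg(z_{t+j})-Eg(z_{t+j})\|_\infty\le\tau_j
\]
for all $t$, all $j\ge1$ and all $1$-Lipschitz $g$. This is the definition used in \cite{BZ,SDWL}. We consider, with positive constants,
\begin{align}
\tau_j&=c_0\exp(-(b_0j)^{\gamma_0})&&\text{(geometric mixing)},\label{geo}\\
\tau_j&=c_1j^{-\gamma_1}&&\text{(algebraic mixing)}.\label{alg}
\end{align}
If all $z_t$ have law $\rho$, the following coupling property holds (see \cite{DP}). For $v<t$ there is, on an enlarged probability space, a variable $z_t^*=(x_t^*,y_t^*)$ such that
\begin{equation}\label{coupling}
z_t^*\sim\rho,\qquad z_t^*\text{ is independent of }\mathcal M_v,\qquad E_v|z_t-z_t^*|\le\tau_{t-v}\ \text{ a.s.}
\end{equation}
It follows from Kantorovich--Rubinstein duality and the measurable choice of optimal couplings \cite[Corollary 5.22]{Vil}.

\subsection{Nystr\"om regularization with sequential sub-sampling}

Let $K$ be a Mercer kernel with $K(x,x)\le1$, let $\mathcal H_K$ be its reproducing kernel Hilbert space, and put $K_x=K(x,\cdot)$. A sequential sub-sample is a window $D_m=\{z_i,\dots,z_{i+m-1}\}\subset D$, whose position is fixed or drawn independently of the data. With $\mathcal H_{D_m}=\operatorname{span}\{K_{x_i},\dots,K_{x_{i+m-1}}\}$, the estimator of \cite{SDWL} is
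\[
f_{D,D_m,\lambda}=\arg\min_{f\in\mathcal H_{D_m}}\frac1n\sum_{t=1}^n(f(x_t)-y_t)^2+\lambda\|f\|_K^2 .
\]
For $m=n$ it is the KRR estimator $f_{D,\lambda}$. We change only the choice of $\lambda$ and $m$.

\section{Theoretical Behaviors}

We list the assumptions, and then state the upper and lower bounds.

\subsection{Setup and assumptions}

\begin{assumption}\label{A1}
All $z_t$ have the same law $\rho$, and the sequence is $\tau$-mixing with \eqref{geo} or \eqref{alg}.
\end{assumption}

Let $\rho_X$ be the law of $x_t$, $S$ its support, and $\|\cdot\|_\rho$ the norm of $L^2_{\rho_X}$. Define $f_\rho(x)=\int y\,d\rho(y|x)$ and $L_Kf=\int f(x)K_x\,d\rho_X$.

\begin{assumption}\label{A2}
$f_\rho=L_K^rh_\rho$ with $\|h_\rho\|_\rho\le R$ and $1/2\le r\le1$.
\end{assumption}

\begin{assumption}\label{A3}
$\mathcal N(\lambda):=\operatorname{Tr}((L_K+\lambda I)^{-1}L_K)\le C_0\lambda^{-s}$ for $0<\lambda\le1$, where $0<s\le1$ and $C_0\ge1$.
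\end{assumption}

\begin{assumption}\label{A4}
There are $\theta\in[1/2,1]$, $q\in(0,1]$ and $A\ge1$ such that $\phi_\lambda(x):=(L_K+\lambda I)^{-1/2}K_x$ satisfies, for $x,x'\in S$ and $0<\lambda\le1$,
\[
\|\phi_\lambda(x)\|_K\le A\lambda^{-q/2},\qquad
\|\phi_\lambda(x)-\phi_\lambda(x')\|_K\le A\lambda^{-q/2}|x-x'|^\theta .
\]
\end{assumption}

The first three assumptions are those of \cite{SDWL}. The fourth is no stronger than the kernel condition there. It covers three situations.
\begin{itemize}
\item If $K$ has bounded first partial derivatives, as in \cite{SDWL}, then $\|K_x-K_{x'}\|_K^2\le C|x-x'|$. So $(\theta,q)=(1/2,1)$.
\item If $x\mapsto K_x$ is Lipschitz, for example if $K\in C^2$, then $(\theta,q)=(1,1)$. This is the setting of \cite{BZ}.
\item Values $q<1$ give a H\"older version of the embedding property \cite{FS}. They occur in Corollary \ref{sobolev}.
\end{itemize}
Put
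\[
p=1+2\theta/d,\qquad \gamma=2\theta\gamma_1 .
\]
Assumption \ref{A4} implies Assumption \ref{A3} with $s=q/p$ (Lemma \ref{capacity}). We therefore replace $s$ by $\min\{s,q/p\}$ and {\it assume $ps\le q$ from now on}. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$, $M$ and the parameters in the four assumptions.

\subsection{Learning rate analysis}

In both theorems below, $n\ge3$ is large enough that $n_*\ge2$, and $0<\delta\le1/2$.

\begin{theorem}\label{thm-geo}
Let Assumptions \ref{A1}--\ref{A4} hold with \eqref{geo}. Put $n_*=n/(\log n)^{1/\gamma_0}$ if $ps<q$, and $n_*=n$ if $ps=q$. If
\[
\lambda=\lambda_n:=n_*^{-1/(2r+s)}\qquad\text{and}\qquad m\ge m_*(\lambda):=\lambda^{-q},
\]
then with probability at least $1-\delta$,
\begin{equation}\label{main}
\|f_{D,D_m,\lambda}-f_\rho\|_\rho\le C\lambda_n^{r}\log^{2+1/q}\frac2\delta .
\end{equation}
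\end{theorem}

Under the hypotheses of \eqref{old1} we have $q=1$. The exponent of $m$ thus drops from $\frac{1+s}{2r+s}$ to $\frac1{2r+s}$, and the confidence factor $\log^4(2/\delta)$ of \cite{SDWL} becomes $\log^3(2/\delta)$.

\begin{theorem}\label{thm-alg}
Let Assumptions \ref{A1}--\ref{A4} hold with \eqref{alg}. Put $\lambda=\lambda_n:=n_*^{-1/\alpha}$, where
\[
\alpha=\begin{cases}
2r+s+(q-ps)/\gamma,&\gamma>p,\\
2r+q/\gamma,&1\le\gamma\le p,\\
(2r+q)/\gamma,&\gamma<1,
\end{cases}
\qquad
n_*=\begin{cases}
n/(\log n)^{1-1/\gamma},&\theta=1,\ 1<\gamma<p,\\
n/(\log n)^4,&\gamma\in\{1,p\},\\
n,&\text{otherwise}.
\end{cases}
\]
Then \eqref{main} holds with probability at least $1-\delta$, provided
\[
m\ge m_*(\lambda):=\begin{cases}
\lambda^{-q},&\gamma_1>1,\\
\lambda^{-q}\log^2(e/\lambda),&\gamma_1=1,\\
\lambda^{-q/\gamma_1},&\gamma_1<1 .
\end{cases}
\]
\end{theorem}

For $\theta=1$ we have $\alpha<\alpha_0$ for all values of the parameters. For example, take $\theta=q=1$, $d=\gamma_1=2$ and $r=s=1/2$. Then \eqref{old2} gives $n^{-1/4}$ with $m=n$, whereas Theorem \ref{thm-alg} gives $n^{-1/3}$ with $m=n^{2/3}$.

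\begin{corollary}\label{sobolev}
Let $\mathcal H_K$ be norm-equivalent to $H^\beta(\mathcal X)$ with $\beta>1+d/2$, and let $\rho_X$ have a density bounded below. Let Assumptions \ref{A1} and \ref{A2} hold with geometric mixing or with $\gamma_1>\frac12+\frac1d$. Put $s=\frac d{2\beta}$ and $q=\frac{d+2}{2\beta}$. Then \eqref{main} holds with $\lambda_n=n^{-1/(2r+s)}$ for all $m\ge n^{q/(2r+s)}$.
\end{corollary}

\subsection{Optimality}

Integrating \eqref{main} gives $E\|f_{D,D_m,\lambda}-f_\rho\|_\rho^2\lesssim\lambda_n^{2r}$. For the converse, fix the parameters in the assumptions, with $A$ at least a constant depending on $d$ and $M$. Let $\mathfrak M_K$ be the set of strictly stationary processes that satisfy Assumptions \ref{A1}--\ref{A4} with the kernel $K$.

\begin{theorem}\label{thm-lower}
Let $\lambda_n$ be as in Theorem \ref{thm-geo} or \ref{thm-alg}. In the algebraic case, assume that $\theta=1$ or $\gamma\ge1$, and replace $n_*$ by $n$ if $\gamma\in\{1,p\}$. For all large $n$ there is a kernel $K$ such that
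\[
\inf_{\hat f}\sup_{\mathfrak M_K}E\|\hat f-f_\rho\|_\rho^2\ge c\lambda_n^{2r},
\]
where the infimum is over all estimators based on $D$. If $ps<q$, one kernel serves for all large $n$.
\end{theorem}

\begin{theorem}\label{thm-m}
Put $\bar\gamma=1$ under \eqref{geo} and $\bar\gamma=\min\{1,\gamma_1\}$ under \eqref{alg}. For every $m$ there are a kernel $K$ and a process in $\mathfrak M_K$ such that, with probability at least $1/4$,
\[
\inf_{f\in\mathcal H_{D_m}}\|f-f_\rho\|_\rho\ge c\,m^{-r\bar\gamma/q}.
\]
\end{theorem}

Thus $\lambda_n^r$ is the minimax rate over the class, including its logarithmic factors, and $m_*(\lambda_n)$ is the smallest order of $m$ that attains it. There are three exceptions. A logarithmic gap remains in the rate at $\gamma\in\{1,p\}$. Another remains in $m$ at $\gamma_1=1$. Finally, we do not determine the optimal rate when both $\theta<1$ and $\gamma<1$.

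The last case matters for the comparison with \eqref{old2}. If only the first derivatives of $K$ are bounded, Theorem \ref{thm-alg} improves \eqref{old2} for $\gamma_1>\frac{2r+1}{4r+2s}$, and so for all $\gamma_1\ge1$, but not below this value. However, the proof of \eqref{old2} goes through \cite{BZ} and uses a Lipschitz feature map. Some such condition is needed: by \eqref{slow} below, \eqref{old2} cannot hold under bounded first derivatives alone when $\gamma_1<\frac1{4r+2s}$.

\section{Related Work}

We compare our results with work on sub-sampling, on dependent samples, and on their combination.

\subsection{Scalable kernel methods for independent data}

The i.i.d.\ minimax rate is due to Caponnetto and De Vito \cite{CD}. Rudi, Camoriano and Rosasco \cite{RCR} showed that plain Nystr\"om regularization attains it with $m\gtrsim\lambda^{-q}\log(1/(\lambda\delta))$. M\"ucke \cite{Mu} gave a condition without a logarithm, at the larger size $n^{(1+s)/(2r+s)}$. We avoid the logarithm by approximating the single function $f_\rho$ instead of an operator. The argument adapts the golfing scheme of Gross \cite{Gr}, with a regularization level that doubles at each round.

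\subsection{Kernel methods for weakly dependent samples}

The Bernstein inequalities in \cite{HS,BZ} thin the sequence and lead to an effective sample size. Dedecker and Merlev\`ede \cite{DM} obtain Hoeffding-type bounds without this loss, but such bounds do not exploit $\mathcal N(\lambda)$. Rates equal or close to the i.i.d.\ ones are known under other hypotheses, such as strong mixing \cite{SL} or martingale noise with hypercontractivity \cite{ZT}. Deb and Mukherjee \cite{DeMu} found a trade-off between $\beta$-mixing and complexity, similar in spirit to our transition at $\gamma=p$. More recent papers treat uniformly ergodic Markov chains \cite{KVR} and neural networks under geometric $\tau$-mixing \cite{HLMH}.

For linear regression on Markov data, Nagaraj et al.\ \cite{Nag} showed that dependent noise can cost a factor of the mixing time. Theorem \ref{thm-lower} also uses noise that is not a martingale difference. It concerns the class defined by Assumptions \ref{A1}--\ref{A4}, and not its autoregressive subclass.

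\subsection{Scalable kernel methods for time series}

The closest work is \cite{SDWL}, from which we take the model and the algorithm. Our error decomposition is a short form of those in \cite{RCR,SDWL}. Lemmas \ref{mixingale} and \ref{JN} are versions of the mixingale inequality of McLeish \cite{McL} and of the martingale John--Nirenberg inequality \cite{Gar}. The new ingredients are Lemma \ref{key}, Proposition \ref{comp} and the lower bound constructions.

\section{Proofs}

The proof has five parts: an error decomposition, three probabilistic inequalities, bounds for operator differences, a bound for the computational error, and the lower bounds.

Write $L=L_K$, $\|f\|_\lambda=\|(L+\lambda I)^{1/2}f\|_K$ and $\|f\|_{\lambda,*}=\|(L+\lambda I)^{-1/2}f\|_K$. We have $\|L\|\le1$ and $\|f\|_\rho\le\|f\|_\lambda$. By Assumption \ref{A2}, $f_\rho=L^{r-1/2}g$ with $\|g\|_K\le R$. Hence
\begin{equation}\label{source}
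\|f_\rho\|_K\le R,\qquad \lambda\|f_\rho\|_{\lambda,*}\le R\lambda^r .
\end{equation}
Also $\int\phi_\lambda\otimes\phi_\lambda\,d\rho_X\preceq I$ and $\int\|\phi_\lambda\|_K^2\,d\rho_X=\mathcal N(\lambda)$. For a Hilbert-valued variable $\Psi$ and a real variable $w$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{bessel}
E[\Psi\otimes\Psi]\preceq I\quad\Longrightarrow\quad\|E[w\Psi]\|^2\le Ew^2 .
\end{equation}

\begin{lemma}\label{capacity}
Under Assumption \ref{A4}, $\mathcal N(\lambda)\lesssim\lambda^{-q/p}$ for $0<\lambda\le1$.
\end{lemma}
\begin{proof}
Divide $\mathcal X$ into $k^d$ equal cubes. By \eqref{bessel}, the $\rho_X$-average $\bar\phi_Q$ of $\phi_\lambda$ on a cube $Q$ satisfies $\rho_X(Q)\|\bar\phi_Q\|_K^2\le1$. Hence $\mathcal N(\lambda)\le k^d+C\lambda^{-q}k^{-2\theta}$. Take $k=\lceil\lambda^{-q/(d+2\theta)}\rceil$.
\end{proof}

\subsection{Error decomposition}

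Put $L_D=\frac1n\sum_tK_{x_t}\otimes K_{x_t}$ and
\begin{gather*}
\mathcal P=\Big\|\frac1n\sum_{t=1}^n(y_t-f_\rho(x_t))\phi_\lambda(x_t)\Big\|_K,\qquad
\mathcal R=\|(L+\lambda I)^{-1/2}(L_D-L)\|,\\
\mathcal C=\inf_{f\in\mathcal H_{D_m}}\|f-f_\rho\|_\lambda .
\end{gather*}

\begin{proposition}\label{decomp}
$\|f_{D,D_m,\lambda}-f_\rho\|_\rho\le(1+\lambda^{-1/2}\mathcal R)^2(\mathcal P+R\lambda^r+\mathcal C)$.
\end{proposition}
\begin{proof}
Let $\|f\|_D^2=\langle(L_D+\lambda I)f,f\rangle_K$. Then
\[
\big|\|f\|_D^2-\|f\|_\lambda^2\big|\le\mathcal R\|f\|_K\|f\|_\lambda\le\lambda^{-1/2}\mathcal R\|f\|_D\|f\|_\lambda .
\]
So the two norms differ by a factor of at most $\mathcal Q=1+\lambda^{-1/2}\mathcal R$, and the same holds for their duals.

The regularized empirical risk equals $\|f-f_{D,\lambda}\|_D^2$ plus a constant. Thus $f_{D,D_m,\lambda}$ is the $\|\cdot\|_D$-orthogonal projection of $f_{D,\lambda}$ onto $\mathcal H_{D_m}$, and
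\[
\|f_{D,D_m,\lambda}-f_\rho\|_D\le\|f_{D,\lambda}-f_\rho\|_D+\mathcal Q\mathcal C .
\]
Finally, $(L_D+\lambda I)(f_{D,\lambda}-f_\rho)=\frac1n\sum_t(y_t-f_\rho(x_t))K_{x_t}-\lambda f_\rho$. With \eqref{source}, this gives $\|f_{D,\lambda}-f_\rho\|_D\le\mathcal Q(\mathcal P+R\lambda^r)$.
\end{proof}

\subsection{Inequalities for dependent variables}

The first lemma is where the dimension enters. The idea is that a displacement of length $\tau$ can reach only about $J$ cubes of side $\tau J^{-1/d}$. We write $\|\xi\|_2=(E\|\xi\|^2)^{1/2}$.

\begin{lemma}\label{key}
Let $x,x^*$ be random points of $S$ and let $\mathcal G$ be a $\sigma$-field. Suppose that $x^*$ is independent of $\mathcal G$ and that $E[|x-x^*|\mid\mathcal G]\le\tau$, where $\tau>0$. Let $\psi$ map $S$ into a Hilbert space, with
\begin{gather*}
\|\psi(a)-\psi(a')\|\le\Lambda|a-a'|^\theta,\qquad E\|\psi(x)\|^2\le N,\\
E[\psi(x)\otimes\psi(x)]\preceq I,\qquad E[\psi(x^*)\otimes\psi(x^*)]\preceq I .
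\end{gather*}
Let $\epsilon$ be any random variable with $|\epsilon|\le1$, and let $w\ge\Lambda\tau^\theta$. For all real $J\ge1$ and integers $k\ge1$,
\begin{equation}\label{keyineq}
\big\|E[\epsilon\psi(x)\mid\mathcal G]\big\|_2\le C_d\Big(wJ^{-\theta/d}+\sqrt{kJ}+\min\big\{2^{-k/2}\sqrt N,\ 2^{-k(1-\theta)}w\big\}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta=|x-x^*|$. Split the probability space into the events $\Omega_1=\{\Delta\le2\tau\}$, $\Omega_i=\{2^{i-1}\tau<\Delta\le2^i\tau\}$ for $2\le i\le k$, and $\Omega_\infty=\{\Delta>2^k\tau\}$.

{\it Large displacements.} We have $P(\Omega_\infty\mid\mathcal G)\le2^{-k}$. By the conditional Cauchy--Schwarz inequality, $\Omega_\infty$ contributes at most $2^{-k/2}\sqrt N$. Alternatively, replace $\psi(x)$ by $\psi(x^*)$ and apply \eqref{bessel} conditionally. This bounds the contribution by
\[
1+\Lambda\big\|E[\Delta^\theta1_{\Omega_\infty}\mid\mathcal G]\big\|_\infty\le1+2^{-k(1-\theta)}w .
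\]

{\it Discretization.} Let $\mu$ be the law of $x$. Let $\mathcal Q_i$ be the grid of half-open cubes of side $2^i\tau J^{-1/d}$ with a vertex at the origin. These grids are nested, and we discard the $\mu$-null cubes. On $\Omega_i$, replace $\psi(x)$ by the $\mu$-average of $\psi$ over the cube of $\mathcal Q_i$ that contains $x$. Since $2^i\tau\le2\tau+2\Delta$ on $\Omega_i$, the total error is at most
\[
\Lambda J^{-\theta/d}E[(2\tau+2\Delta)^\theta\mid\mathcal G]\le4wJ^{-\theta/d}.
\]
What remains is $\int\psi h\,d\mu$, where
\[
h=\sum_{i=1}^k\sum_{Q\in\mathcal Q_i}\frac{E[\epsilon1_{\Omega_i}1_{x\in Q}\mid\mathcal G]}{\mu(Q)}1_Q .
\]
By \eqref{bessel}, its norm is at most $\|h\|_{L^2(\mu)}$.

{\it Counting cubes.} Put $\nu_i(Q)=P(\Omega_i,\ x\in Q\mid\mathcal G)$ and $h_i=\sum_{Q\in\mathcal Q_i}1_Q\,\nu_i(Q)/\mu(Q)$. Then $|h|\le\sum_ih_i$. Since the grids are nested,
\[
\|h\|_{L^2(\mu)}^2\le2\sum_{l=1}^k\int h_l\sum_{i\le l}h_i\,d\mu
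=2\sum_{l=1}^k\sum_{Q\in\mathcal Q_l}\frac{\nu_l(Q)}{\mu(Q)}\sum_{i\le l}\nu_i(Q).
\]
For $Q\in\mathcal Q_l$, let $Q^+$ be its closed $2^l\tau$-neighbourhood. As $x^*$ is independent of $\mathcal G$, we have the deterministic bound $\sum_{i\le l}\nu_i(Q)\le P(x^*\in Q^+)$. Moreover $E\nu_l(Q)\le\mu(Q)$, and for each $l$ a point lies in at most $(2J^{1/d}+2)^d\le4^dJ$ of the sets $Q^+$. Hence $E\|h\|_{L^2(\mu)}^2\le2\cdot4^dkJ$.
\end{proof}

Let $\dy_b$ be the set of powers of two in $[1,b]$, and put $\|\xi\|_{2,u}=(E_u\|\xi\|^2)^{1/2}$. In the next two lemmas, $\xi_t$ is bounded, Hilbert-valued and $\mathcal M_t$-measurable.

\begin{lemma}\label{mixingale}
Let $T$ be a set of $b$ consecutive integers larger than $u$. Suppose that for $t\in T$ we have $\|\xi_t\|_{2,u}\le a_0$, and $\|E_{t-j}\xi_t\|_{2,u}\le a_j$ whenever $t-j>u$, where all $a_j\ge0$. Then
\[
\Big\|\sum_{t\in T}\xi_t\Big\|_{2,u}\le\sum_{t\in T}\|E_u\xi_t\|+\sqrt{2b}\Big(a_0+\sum_{j\in\dy_b}\sqrt j\,a_j\Big).
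\]
\end{lemma}
\begin{proof}
Put $X_{t,j}=E_{\max(t-j,u)}\xi_t-E_u\xi_t$, so that $\|X_{t,j}\|_{2,u}\le a_j$. With $j^*=\max\dy_b$,
\[
\xi_t-E_u\xi_t=(X_{t,0}-X_{t,1})+\sum_{j\in\dy_b,\,j<j^*}(X_{t,j}-X_{t,2j})+X_{t,j^*}.
\]
The first terms are orthogonal for different $t$ and contribute at most $\sqrt b\,a_0$. The variables $X_{t,j}-X_{t,2j}$ have norm at most $a_j$, and two of them are orthogonal if their times differ by at least $j$. They contribute at most $\sqrt{2bj}\,a_j$. The last terms contribute at most $ba_{j^*}\le\sqrt{2bj^*}\,a_{j^*}$.
\end{proof}

\begin{lemma}\label{JN}
Put $S_t=\sum_{i\le t}\xi_i$. Suppose that $\|\xi_t\|\le B$ and $E_u\|S_n-S_u\|\le B$ a.s.\ for all $t\le n$ and $0\le u\le n$. Then $P(\|S_n\|>(1+7k)B)\le2^{-k}$ for all integers $k\ge0$.
\end{lemma}
\begin{proof}
The martingale $X_t=E_t\|S_n\|$ satisfies $|X_t-\|S_t\||\le B$. Hence $X_0\le B$, its jumps are at most $3B$, and $E_t|X_n-X_t|\le2B$. Doob's inequality gives $P_t(\max_{v\ge t}|X_v-X_t|\ge4B)\le1/2$. When $X_t$ first exceeds a level $a\ge B$, it is at most $a+3B$. Therefore $P(\max_tX_t>a+7B)\le\frac12P(\max_tX_t>a)$, and we iterate.
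\end{proof}

\subsection{Bounds for operator differences}

\begin{proposition}\label{opdiff}
Let $\lambda=\lambda_n$ be as in Theorem \ref{thm-geo} or \ref{thm-alg}. With probability at least $1-\delta$, we have $\mathcal P+\mathcal R\lesssim\lambda^r\log(2/\delta)$.
\end{proposition}

\begin{proof}
Put $\Lambda=\lambda^{-q/2}$ and $N=\lambda^{-s}$. Consider the two pairs
\[
(\epsilon,\psi)=(y-f_\rho(x),\ \phi_\lambda(x))\qquad\text{and}\qquad(\epsilon,\psi)=(1,\ \phi_\lambda(x)\otimes K_x),
\]
the second in the Hilbert--Schmidt norm. Let $\xi_t=\epsilon(z_t)\psi(x_t)-\int\epsilon\psi\,d\rho$. Then $\mathcal P$ and $\mathcal R$ are bounded by the respective $\|S_n\|/n$.

Assumption \ref{A4} with $\lambda=1$ shows that $K_x$, and hence $f_\rho$, is $\theta$-H\"older on $S$. So for both pairs $|\epsilon|\lesssim1$, and the suprema and $\theta$-H\"older constants of $\psi$ and $\epsilon\psi$ are $\lesssim\Lambda$. Also $\int\|\psi\|^2d\rho_X\lesssim N$ and $\int\psi\otimes\psi\,d\rho_X\preceq I$. For the second pair the latter follows from
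\[
\int\langle\phi_\lambda(x),GK_x\rangle_K^2\,d\rho_X\le\int\|G^*\phi_\lambda(x)\|_K^2\,d\rho_X\le\|G\|_{HS}^2 .
\]
By \eqref{coupling} and Jensen's inequality,
\begin{equation}\label{crude}
\|\xi_t\|\lesssim\Lambda,\qquad\|E_{t-j}\xi_t\|\lesssim\Lambda\tau_j^\theta .
\end{equation}
Note that $\Lambda\le\lambda^{-r}\le n\lambda^r$. By Lemma \ref{JN}, it suffices to prove that
\begin{equation}\label{goal}
\|S_n-S_u\|_{2,u}\lesssim n\lambda^r\qquad\text{for every }u .
\end{equation}

{\it Step 1: the case $\gamma\le1$.} Here $\tau_j^\theta\asymp j^{-\gamma/2}$. Lemma \ref{mixingale} and \eqref{crude} bound the left side of \eqref{goal} by $C\Lambda n^{1-\gamma/2}$, with an extra factor $\log n$ if $\gamma=1$. By the choice of $\lambda$, this is $\lesssim n\lambda^r$.

From now on the mixing is geometric or $\gamma>1$. Then $n\ge\lambda^{-2r-s}$ or $n\ge\lambda^{-2r-q/\gamma}$, respectively. So $n\lambda^r\ge\Lambda\lambda^{-s}$ or $n\lambda^r\ge\Lambda\lambda^{-q/\gamma}$.

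{\it Step 2: conditional means and initial terms.} We have $\sum_{t>u}\|E_u\xi_t\|\lesssim\Lambda\sum_{j\le n}\tau_j^\theta$. For geometric mixing or $\gamma\ge2$, this is $\lesssim\Lambda\log n\lesssim n\lambda^r$. For $1<\gamma<2$, it is $\lesssim\Lambda n^{1-\gamma/2}\le n\lambda^r$.

Let $b_1$ be the least positive integer with $\Lambda^2\tau_{b_1}\le1$. By Lemma \ref{mixingale} and \eqref{crude}, the times $u<t\le u+b_1$ contribute $\lesssim\Lambda\sqrt{b_1}$, apart from their conditional means. In the geometric case, $b_1$ is at most a constant times a power of $\log(e/\lambda)$. In the algebraic case, $\sqrt{b_1}\lesssim\lambda^{-q/(2\gamma_1)}\le\lambda^{-q/\gamma}$. In both cases $\Lambda\sqrt{b_1}\lesssim n\lambda^r$.

{\it Step 3: the remaining terms.} For $t>u+b_1$, the coupling \eqref{coupling} with $v=u$, together with $2\theta\ge1$, gives $E_u\|\psi(x_t)-\psi(x_t^*)\|^2\lesssim\Lambda^2\tau_{b_1}\le1$. Hence
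\[
E_u[\psi(x_t)\otimes\psi(x_t)]\preceq CI,\qquad E_u\|\psi(x_t)\|^2\lesssim N .
\]
After dividing $\epsilon$ and $\psi$ by constants, we may apply Lemma \ref{key} under $P_u$, with $\mathcal G=\mathcal M_{t-j}$ and the coupling for $v=t-j$. Also $\|\int\epsilon\psi\,d\rho\|\lesssim1$ by \eqref{bessel}. So in Lemma \ref{mixingale} we can take $a_0\lesssim\sqrt N$ and, for any $w_j\gtrsim\Lambda\tau_j^\theta$,
\[
a_j\lesssim\min\big\{\sqrt N,\ w_j,\ \text{the right side of \eqref{keyineq} with }w=w_j\big\}.
\]
It remains to show that $\Sigma:=a_0+\sum_{j\in\dy_n}\sqrt j\,a_j$ satisfies $\Sigma^2\lesssim n\lambda^{2r}$. We use $\theta/d=(p-1)/2$.

{\it (a) The case $\gamma>p$.} Put $j_0=\lambda^{-(q-ps)/\gamma}$ and
\[
w_j=\Lambda j^{-\gamma/2}=N^{p/2}(j_0/j)^{\gamma/2}.
\]
For $j\le j_0$ use $a_j\lesssim\sqrt N$. For $j>j_0$ with $w_j\ge1$, take $J=w_j^{2/p}$ and $k=1+\lceil\log_2(N/J)\rceil$. This gives
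\[
a_j^2\lesssim N(j_0/j)^{\gamma/p}\log(ej/j_0).
\]
If $w_j<1$, the same bound follows from $a_j\lesssim w_j\le w_j^{1/p}$. Since $\gamma>p$, the dyadic sum converges, and $\Sigma^2\lesssim Nj_0=n\lambda^{2r}$.

{\it (b) Geometric mixing.} Put $j_0=C(1+(q-ps)\log(1/\lambda))^{1/\gamma_0}$ with $C$ large. For $j>j_0$,
\[
\Lambda\tau_j^\theta\lesssim N^{p/2}e^{-(j/j_0)^{\gamma_0}}\lesssim N^{p/2}(j_0/j)^p .
\]
The calculation in (a), with $2p$ in place of $\gamma$, gives $\Sigma^2\lesssim Nj_0\asymp n\lambda^{2r}$.

{\it (c) The case $1<\gamma\le p$.} Put $\ell=\log(e/\lambda)$ if $\theta=1$, and $\ell=1$ otherwise. Let $j_0=(\Lambda^2/\ell)^{1/\gamma}$ and
\[
w_j=\Lambda j^{-\gamma/2}=\sqrt\ell\,(j_0/j)^{\gamma/2}.
\]
For $j>j_0$ use $a_j\lesssim w_j$. Since $\gamma>1$, these terms contribute $\lesssim\sqrt{\ell j_0}$. So does $a_0$, because $s\le q/p\le q/\gamma$. For $j\le j_0$ take $J=(j_0/j)^{\gamma/p}$, with
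\[
k=1+\lceil\log_2N\rceil\ \text{ if }\theta=1,\qquad k=1+\Big\lceil\frac{\log_2w_j}{1-\theta}\Big\rceil\ \text{ if }\theta<1 .
\]
In both cases $a_j^2\lesssim\ell\,(j_0/j)^{\gamma/p}\log(ej_0/j)$. If $\gamma<p$, summation gives
\[
\Sigma^2\lesssim\ell j_0=\ell^{1-1/\gamma}\lambda^{-q/\gamma}\asymp n\lambda^{2r}.
\]
If $\gamma=p$, there are $\mathcal O(\log n)$ terms, and $\Sigma^2\lesssim\lambda^{-q/\gamma}\log^4n=n\lambda^{2r}$.
\end{proof}

\subsection{Computational error and error analysis}

For a finite set $T$ of times, put $L_T=|T|^{-1}\sum_{t\in T}K_{x_t}\otimes K_{x_t}$.

\begin{lemma}\label{round}
There is a constant $C'\ge1$ with the following property. Let $0<\mu\le1$, $b=\lceil C'm_*(\mu)\rceil$ and $T=\{u+b+1,\dots,u+2b\}$. For every $\mathcal M_u$-measurable $h\in\mathcal H_K$,
\[
E_u\|(L-L_T)h\|_{\mu,*}\le\tfrac14\|h\|_\mu .
\]
\end{lemma}
\begin{proof}
Put $\Lambda=\mu^{-q/2}$ and $\omega(b)=b^{-1}(1+\sum_{j\in\dy_b}\sqrt{j\tau_j})^2$. Then $\tau_b\le2\omega(b)$. Moreover $\omega(b)\lesssim b^{-1}$ for geometric mixing or $\gamma_1>1$, $\omega(b)\lesssim b^{-1}\log^2(2b)$ for $\gamma_1=1$, and $\omega(b)\lesssim b^{-\gamma_1}$ for $\gamma_1<1$. So $\Lambda^2\omega(b)\to0$ uniformly in $\mu$ as $C'\to\infty$. In particular we may assume $\Lambda^2\tau_b\le1$.

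Normalize $\|h\|_\mu=1$ and write $\phi=\phi_\mu$. Since $h(x)=\langle(L+\mu I)^{1/2}h,\phi(x)\rangle_K$, the function $h$ has $\theta$-H\"older constant at most $A\Lambda$ on $S$. As $\|h\|_\rho\le1$, \eqref{coupling} gives $E_uh(x_t)^2\lesssim1$ for $t\in T$. Hence $\xi_t=h(x_t)\phi(x_t)-\int h\phi\,d\rho_X$ satisfies $\|\xi_t\|_{2,u}\lesssim\Lambda$. For $u\le v<t$, the coupling gives
\[
E_v\xi_t=E_v\big[h(x_t)(\phi(x_t)-\phi(x_t^*))\big]+E_v\big[(h(x_t)-h(x_t^*))\phi(x_t^*)\big].
\]
Apply Cauchy--Schwarz to the first term and \eqref{bessel} to the second. This yields
\[
\|E_v\xi_t\|^2\lesssim\Lambda^2\tau_{t-v}\,(E_vh(x_t)^2+1),\qquad\text{so}\qquad\|E_v\xi_t\|_{2,u}\lesssim\Lambda\sqrt{\tau_{t-v}} .
\]
By Lemma \ref{mixingale}, $\|b^{-1}\sum_{t\in T}\xi_t\|_{2,u}\lesssim\Lambda\sqrt{\omega(b)}$. This average equals $(L+\mu I)^{-1/2}(L_T-L)h$, so it suffices to take $C'$ large.
\end{proof}

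\begin{proposition}\label{comp}
If $0<\lambda\le1$ and $m\ge m_*(\lambda)$, then $\mathcal C\lesssim\lambda^r\log^{r/q}(2/\delta)$ with probability at least $1-\delta$.
\end{proposition}
\begin{proof}
Fix $\mu\in(0,1]$ and a starting time $u$. Put $\mu_i=2^i\mu$ for $0\le i\le k$, where $1/2<\mu_k\le1$. After time $u$, take consecutive intervals of lengths $2\lceil C'm_*(\mu_i)\rceil$, and let $T_i$ be the second half of the $i$th interval. We have
\begin{equation}\label{scaling}
1\le m_*(a\mu)\le a^{-q}m_*(\mu)\qquad(1\le a\le1/\mu).
\end{equation}
So the total length is at most $C_1m_*(\mu)$ for a constant $C_1\ge1$. Define
\[
g_0=f_\rho,\qquad h_i=(L+\mu_iI)^{-1}g_i,\qquad g_{i+1}=(L-L_{T_i})h_i .
\]
Then $g_i=L_{T_i}h_i+\mu_ih_i+g_{i+1}$. Therefore $f=\sum_iL_{T_i}h_i$ lies in the span of the columns used, and
\[
f_\rho-f=\sum_{i=0}^k\mu_ih_i+g_{k+1}.
\]
The function $h_i$ is determined before the $i$th interval begins, and $\|h_i\|_\mu\le\|h_i\|_{\mu_i}=\|g_i\|_{\mu_i,*}$. The norm $\|\cdot\|_{\mu,*}$ decreases in $\mu$. Thus Lemma \ref{round} gives, by induction,
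\[
E_u\|g_i\|_{\mu_i,*}\le4^{-i}\|f_\rho\|_{\mu,*},\qquad E_u\|g_{k+1}\|_{\mu_k,*}\le4^{-k-1}\|f_\rho\|_{\mu,*}.
\]
Also $\|g_{k+1}\|_\mu\le(1+\mu_k)\|g_{k+1}\|_{\mu_k,*}\le4\mu_k\|g_{k+1}\|_{\mu_k,*}$. Summing and using \eqref{source}, we obtain
\[
E_u\|f_\rho-f\|_\mu\le3\mu\|f_\rho\|_{\mu,*}\le3R\mu^r .
\]
So $\|f_\rho-f\|_\mu\le6R\mu^r$ with conditional probability at least $1/2$.

Now put $l=\lceil\log_2(1/\delta)\rceil$ and $\mu=(C_1l)^{1/q}\lambda$. If $\mu>1$, then $\mathcal C\le\|f_\rho\|_\lambda\le2R\mu^r$. Otherwise \eqref{scaling} gives $lC_1m_*(\mu)\le m$, so the construction can be run $l$ times in succession inside the window. All runs fail with probability at most $2^{-l}\le\delta$. A successful run gives $\mathcal C\le6R\mu^r$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm-geo} and \ref{thm-alg}]
Apply Propositions \ref{opdiff} and \ref{comp} with $\delta/2$. Since $r\ge1/2$, we have $1+\lambda^{-1/2}\mathcal R\lesssim\log(2/\delta)$. Since $\max\{1,r/q\}\le1/q$, Proposition \ref{decomp} gives \eqref{main}.
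\end{proof}

\begin{proof}[Proof of Corollary \ref{sobolev}]
The Gagliardo--Nirenberg inequality gives $\|f\|_{C^1}\le C\|f\|_{L^2}^{1-q}\|f\|_{H^\beta}^q$ for $q=(d+2)/(2\beta)$. Hence $\|f\|_{C^1}\le C\lambda^{-q/2}\|f\|_\lambda$. By duality, Assumption \ref{A4} holds with $\theta=1$. Lemma \ref{capacity} gives Assumption \ref{A3} with $s=q/p=d/(2\beta)$. Finally, $\gamma>p$ is equivalent to $\gamma_1>\frac12+\frac1d$.
\end{proof}

\subsection{Lower bounds}

The processes below repeat one piece of information throughout a block of length $b$. They encode it in small displacements of the input, so that $\tau_j$ stays small.

{\it The kernel.} Fix $\lambda\in(0,1)$, a finite set $W\subset\mathcal X$, and a finite index set $\mathcal A$ with probability weights $\pi_a$. For each $a\in\mathcal A$ choose a set $W_a\subset W$, a vector $v_a$ and a radius $\eta_a\le1$. We require the open balls $B(w\pm v_a,\eta_a)$, for $a\in\mathcal A$ and $w\in W_a$, to be pairwise disjoint subsets of $\mathcal X\setminus W$. Put $u_a=|W_a|/|W|$ and $U=\sum_au_a$.

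Fix a smooth function $\chi$, supported in the unit ball, with $0\le\chi\le1=\chi(0)$. Define
\[
\psi_a(x)=\lambda^{\frac{1-q}2}\eta_a^\theta\sum_{w\in W_a}\Big[\chi\Big(\frac{x-w-v_a}{\eta_a}\Big)-\chi\Big(\frac{x-w+v_a}{\eta_a}\Big)\Big],\qquad
K(x,x')=\sum_a\psi_a(x)\psi_a(x').
\]
The $\psi_a$ form an orthonormal basis of $\mathcal H_K$. Since the balls are disjoint, $K(x,x)\le\lambda^{1-q}$ and $\|K_x-K_{x'}\|_K\le C_d\lambda^{(1-q)/2}|x-x'|^\theta$.

\begin{lemma}\label{blocks}
Suppose that, for a positive integer $b$,
\begin{enumerate}
\item[(i)] $\pi_au_a\eta_a^{2\theta}=\lambda^q$ for all $a$, and $|\mathcal A|\le\lambda^{-s}$;
\item[(ii)] $2\max_au_a|v_a|\le\tau_j$ for $1\le j<b$;
\item[(iii)] $b\le n\min_a\pi_a$ and $bU\asymp n\lambda^{2r}$.
\end{enumerate}
Then $\inf_{\hat f}\sup_{\mathfrak M_K}E\|\hat f-f_\rho\|_\rho^2\gtrsim\lambda^{2r}$.
\end{lemma}

\begin{proof}
Put $\beta_a=(cb/(n\pi_a))^{1/2}$ with a small constant $c\le1/18$, so that $\beta_a\le1/2$. For $\omega\in\{\pm1\}^{\mathcal A}$ define a process as follows. Divide $\mathbb Z$ into blocks of length $b$, with a uniform random shift. Each block independently draws a label $(a,\sigma)$, where $a\sim\pi$, $\sigma=\pm1$ and $E[\sigma\mid a]=\omega_a\beta_a$. At each time $t$, draw independent uniform variables $w_t\in W$ and $e_t\in\{\pm1\}$. With $(a,\sigma)$ the label of the block containing $t$, set
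\[
x_t=w_t+\sigma e_tv_a1_{w_t\in W_a},\qquad y_t=Me_t .
\]
This process is strictly stationary.

{\it Mixing.} Given the past, the shift and all labels, $z_t$ is within expected distance $\max_au_a|v_a|$ of $(w_t,Me_t)$, whose conditional law is fixed. So all mixing coefficients are at most $2\max_au_a|v_a|$. They vanish at lags $j\ge b$. Assumption \ref{A1} follows from (ii).

{\it The other assumptions.} The sign $\sigma e_t$ is uniform and independent of the label. So $\rho_X$ does not depend on $\omega$, and it gives mass $\pi_au_a$ to $S_a=\{w\pm v_a:w\in W_a\}$. By (i), $L=\lambda I$ on $\mathcal H_K$. Assumptions \ref{A3} and \ref{A4} follow from $\lambda^{1-\kappa}/(\lambda+\mu)\le\mu^{-\kappa}$ with $\kappa=s$ and $\kappa=q$.

The regression function is $0$ on $W$ and $\pm M\omega_a\beta_a$ at $w\pm v_a$. On $S$ it is therefore a linear combination of the $\psi_a$, and
\[
\|f_\rho\|_\rho^2=M^2\sum_a\pi_au_a\beta_a^2=cM^2bU/n .
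\]
By (iii), Assumption \ref{A2} holds when $c$ is small.

{\it Testing.} We use Assouad's argument \cite{Tsy}. The sample is generated from at most $3n/b$ labels by a mechanism that does not depend on $\omega$. Flipping $\omega_a$ changes the law of one label by Kullback--Leibler divergence
\[
\pi_a\beta_a\log\frac{1+\beta_a}{1-\beta_a}\le3\pi_a\beta_a^2 .
\]
The two sample laws thus have divergence at most $9c\le1/2$, and total variation distance at most $1/2$. For any function, the squared errors on $S_a$ under these two hypotheses add up to at least $2M^2\beta_a^2\pi_au_a$. Averaging over $\omega$ and summing over $a$ bounds the risk below by $cM^2bU/(2n)\gtrsim\lambda^{2r}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Let $\lambda$ be the power of two in $(\lambda_n/2,\lambda_n]$. Let $\mathbf e$ be the first coordinate vector. Below, $c$ and $c'$ are small constants and $n$ is large.

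{\it Case 1: geometric mixing or $\gamma>p$.} Take $W=W_a=\{0\}$, $|\mathcal A|=N=\lfloor c\lambda^{-s}\rfloor$, $\pi_a=1/N$ and $\eta_a=\eta=(N\lambda^q)^{1/(2\theta)}$. Let the $v_a$ be distinct points of $2\eta\{1,\dots,\lceil N^{1/d}\rceil\}^d$. Then $U=N$ and
\[
|v_a|\le4\eta N^{1/d}\le4(c^p\lambda^{q-ps})^{1/(2\theta)},
\]
so the balls fit in $\mathcal X$. If $ps=q$, take $b=1$. Otherwise take $b=\lceil c'(\log n)^{1/\gamma_0}\rceil$ in the geometric case and $b=\lceil c'\lambda^{-(q-ps)/\gamma}\rceil$ in the algebraic case. Then (i)--(iii) hold.

{\it Case 2: $1<\gamma<p$ with $\theta<1$, or $\gamma\in\{1,p\}$.} Take $W=W_a=\{0\}$ with a single index, $\eta=\lambda^{q/(2\theta)}$, $v=2\eta\mathbf e$ and $b=\lceil c'\lambda^{-q/\gamma}\rceil$. Then $U=1$, and (i)--(iii) hold.

{\it Case 3: $1<\gamma<p$ and $\theta=1$.} Put $k=\lfloor\min\{q/8,s/2\}\log_2(1/\lambda)\rfloor$ and $\eta=\sqrt{k\lambda^q}$. Let $W$ consist of $2^k$ points on the first axis, starting at $0$, with spacing $2^{k+3}\eta$. For each level $i=1,\dots,k$, divide $W$ into $2^i$ equal parts. The sets $W_a$ are all these parts. At level $i$ we have $u_a=2^{-i}$, and we set
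\[
\pi_a=2^{-i}/k,\qquad\eta_a=2^i\eta,\qquad v_a=3\eta_a\mathbf e .
\]
The balls of level $i$ around $w$ occupy distances in $(2^{i+1}\eta,2^{i+2}\eta)$ from $w$ along the first axis. So all balls are disjoint. The configuration has diameter $\lesssim4^k\eta\le\lambda^{q/4}\sqrt k$. Condition (i) holds, $u_a|v_a|=3\eta$, and $U=k$. With $b=\lceil c'(k\lambda^q)^{-1/\gamma}\rceil$, condition (ii) holds and
\[
bU\asymp k^{1-1/\gamma}\lambda^{-q/\gamma}\asymp n\lambda^{2r}.
\]
This also gives $b\le n2^{-k}/k$, so (iii) holds.

{\it Case 4: $\gamma<1$.} We allow any $\theta$, and let $\lambda$ be a power of two with $\lambda\asymp n^{-\gamma/(2\theta r+q)}$. For $\theta=1$ this means $\lambda\asymp\lambda_n$. Use the configuration of Case 2 and the process in the proof of Lemma \ref{blocks} with $b=n$. In addition, multiply each $x_t$ by an independent sign of mean $\kappa=c'\lambda^r$.

This leaves $\rho_X$ unchanged and multiplies $f_\rho$ by $\kappa$, so Assumptions \ref{A2}--\ref{A4} hold. The laws of $z_t$ given $\sigma=1$ and given $\sigma=-1$ differ by moving mass $\kappa$ over a distance $4\eta$. So the mixing coefficients are at most $4\kappa\eta\le c_1n^{-\gamma_1}$, and they vanish at lags $j\ge n$. The testing argument is unchanged and gives
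\begin{equation}\label{slow}
\inf_{\hat f}\sup_{\mathfrak M_K}E\|\hat f-f_\rho\|_\rho^2\gtrsim\kappa^2\asymp n^{-2r\gamma/(2\theta r+q)}.
\end{equation}

{\it One kernel for all $n$.} In each case the kernel depends on $n$ only through $\lambda$. If $ps<q$, the configuration lies in a cube whose side is at most a fixed positive power of $\lambda$. These sides are summable over dyadic $\lambda$. So for all small dyadic $\lambda$ we can translate the cubes to disjoint positions in $\mathcal X$ and add the kernels. The sum converges uniformly and is a Mercer kernel. A process supported in one cube involves only the corresponding summand, so all the assumptions are preserved.
\end{proof}

For $(\theta,q)=(1/2,1)$, these kernels have bounded first partial derivatives, since $|\nabla\psi_a(x)|\,|\psi_a(x')|\lesssim1$. In that case \eqref{slow} gives the rate $n^{-r\gamma_1/(r+1)}$. It is slower than \eqref{old2} when $\gamma_1<1/(4r+2s)$, as claimed in Section 3.3.

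\begin{proof}[Proof of Theorem \ref{thm-m}]
Let $\pi=cm^{-\bar\gamma}$ with a small constant $c\le1/2$, and put $\mu=\pi^{1/q}$. Let $\psi(x)$ be the first coordinate of $x$ divided by $M$, and let $K(x,x')=\mu^{1-q}\psi(x)\psi(x')$. Let $\rho_X$ give mass $\pi$ to $M\mathbf e$ and mass $1-\pi$ to $0$. Set
\[
y=f_\rho(x)=\min\{M,R\}\,\mu^{r-q/2}\psi(x).
\]
Then $L=\mu I$, Assumptions \ref{A2}--\ref{A4} hold, and $\|f_\rho\|_\rho\asymp\mu^r\asymp m^{-r\bar\gamma/q}$. If all inputs in the window equal $0$, then $\mathcal H_{D_m}=\{0\}$. It suffices to give this event probability at least $1/4$.

If $\bar\gamma=1$, take i.i.d.\ data. The event has probability at least $1-m\pi\ge1/2$.

If $\bar\gamma<1$, use randomly shifted blocks of length $m$. Each block independently chooses $0$ or $2\pi$ with equal probability. Its inputs then equal $M\mathbf e$ independently with the chosen probability. The mixing coefficients are at most $M\pi\le c_1m^{-\gamma_1}$, and they vanish at lags $j\ge m$. The window meets at most two blocks, and with probability at least $1/4$ all of these choose $0$.
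\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BZ} G. Blanchard and O. Zadorozhnyi. Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods. {\it Bernoulli}, 25(4B):3421--3458, 2019.
\bibitem{CD} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. {\it Found. Comput. Math.}, 7:331--368, 2007.
\bibitem{DeMu} N. Deb and D. Mukherjee. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978, 2024.
\bibitem{DM} J. Dedecker and F. Merlev\`ede. Moment bounds for dependent sequences in smooth Banach spaces. {\it Stochastic Process. Appl.}, 125, 2015.
\bibitem{DP} J. Dedecker and C. Prieur. Coupling for $\tau$-dependent sequences and applications. {\it J. Theoret. Probab.}, 17:861--885, 2004.
\bibitem{FS} S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. {\it J. Mach. Learn. Res.}, 21, 2020.
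\bibitem{Gar} A. M. Garsia. {\it Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, 1973.
\bibitem{Gr} D. Gross. Recovering low-rank matrices from few coefficients in any basis. {\it IEEE Trans. Inform. Theory}, 57:1548--1566, 2011.
\bibitem{HLMH} L. Halgryn, S. Langer, J. M. Meylahn and E. M. Hahn. Beyond the independence assumption: finite-sample guarantees for deep Q-learning under $\tau$-mixing. arXiv:2605.06373, 2026.
\bibitem{HS} H. Hang and I. Steinwart. A Bernstein-type inequality for some mixing processes and dynamical systems with an application to learning. {\it Ann. Statist.}, 45:708--743, 2017.
\bibitem{KVR} O. Kachaiev, S. Villa and L. Rosasco. Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399, 2026.
\bibitem{McL} D. L. McLeish. A maximal inequality and dependent strong laws. {\it Ann. Probab.}, 3:829--839, 1975.
\bibitem{Mu} N. M\"ucke. Reducing training time by efficient localized kernel regression. arXiv:1707.03220, 2017.
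\bibitem{Nag} D. Nagaraj, X. Wu, G. Bresler, P. Jain and P. Netrapalli. Least squares regression with Markovian data: fundamental limits and algorithms. {\it NeurIPS}, 2020.
\bibitem{RCR} A. Rudi, R. Camoriano and L. Rosasco. Less is more: Nystr\"om computational regularization. {\it NeurIPS}, 2015.
\bibitem{SDWL} Z. Sun, M. Dai, Y. Wang and S.-B. Lin. Nystr\"om regularization for time series forecasting. arXiv:2111.07109, 2021.
\bibitem{SL} Z. Sun and S.-B. Lin. Distributed learning with dependent samples. arXiv:2002.03757, 2020.
\bibitem{Tsy} A. B. Tsybakov. {\it Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Vil} C. Villani. {\it Optimal Transport: Old and New}. Springer, 2009.
\bibitem{ZT} I. Ziemann and S. Tu. Learning with little mixing. {\it NeurIPS}, 2022.
\end{thebibliography}

\end{document}
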